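# A third-order sequential optimality condition for degenerate nonlinear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Haeser, Ramos and Silva proved that the sequential optimality condition AKKT2 yields the weak second-order necessary condition for all objectives exactly when the constraints satisfy a property called CCP2. For problems with $C^4$ data, we introduce a stronger sequential condition, AKKT3. It holds at every local minimizer and at every feasible limit point of a modified augmented Lagrangian method. Under CCP2, it yields a third-order necessary condition for every Lagrange multiplier. It also yields the second-order condition, and a third-order condition with a direction-dependent multiplier, when a local error bound holds and the rank of the active gradients increases by at most one. In that case AKKT2 does not even ensure second-order stationarity. Under these assumptions, a violation is detected with a number of eigenvalue decompositions and convex subproblems, taken as solved exactly, that is polynomial in the dimension, the local condition numbers and the inverse of the violation. If the rank may increase by two, detection is NP-hard, even under the Mangasarian–Fromovitz condition.

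*Keywords:* nonlinear programming; sequential optimality conditions; third-order conditions; constraint qualifications.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in\mathbb R^n: h(x)=0,\ g(x)\le0\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^4$.

A sequential optimality condition describes the limits of points that pass a stopping test with increasing accuracy (Andreani *et al.*, 2011). It should hold at all local minimizers, be attainable by an algorithm, and imply a classical optimality condition under mild assumptions on the constraints.

Andreani *et al.* (2017) carried out this programme at order two. Their condition AKKT2 implies the weak second-order condition (WSOC) for every objective if, and only if, the second-order cone-continuity property (CCP2) holds. Stronger second-order sequential conditions were given by Haeser (2018) and Li *et al.* (2025). Andreani *et al.* (2025) characterized the limit points of a second-order augmented Lagrangian method and obtained WSOC under a strengthened error bound. Andreani *et al.* (2026) did so under a weak condition of constant rank type.

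All these results stop at order two. They also leave out an important class of degenerate problems. Suppose that the Mangasarian–Fromovitz constraint qualification (MFCQ) holds and that the rank of the active gradients increases by at most one near the point. Then local minimizers satisfy WSOC. This was conjectured by Andreani *et al.* (2007), after a special case due to Baccari & Trad (2005). It was proved by Mascarenhas (2019) and extended by Andreani *et al.* (2026). Nevertheless, on this class both AKKT2 and the subproblem test of the augmented Lagrangian method accept sequences whose limits violate WSOC; see Example 4.12.

At order three, Anandkumar & Ge (2016) gave an efficient method for unconstrained problems and showed that order four is NP-hard; see also Zhu *et al.* (2020). The closest work with nonlinear constraints is Cartis *et al.* (2019), who studied third-order conditions and the difficulties that penalization meets at high order. Their bounds count evaluations, and their criticality measure requires the global minimization of Taylor models.

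We introduce a condition AKKT3 that adds to AKKT2 a comparison with an explicit list of trial points, and we prove the following.

* AKKT3 holds at every local minimizer and at every feasible limit point of an augmented Lagrangian method that inspects the trial points (Theorems 3.2 and 3.3).
* Under CCP2, AKKT3 implies the weak second- and third-order conditions for every multiplier. Under a local error bound and a rank increase of at most one, it implies WSOC and the third-order condition of Definition 2.1 (Theorem 4.9). The rank assumption can be replaced by a weaker one on the derivatives at the point itself.
* In both cases, a list of polynomial size detects a violation (Theorem 4.8).
* With a rank increase of two, detection is NP-hard, even under MFCQ (Proposition 5.1).

The main difficulty is to find, with polynomial work, a direction on which two cubic forms are both negative (Lemma 4.5). Compared with Andreani *et al.* (2017), we need $C^4$ instead of $C^2$ data and an additional step in the algorithm. The exponents in our bounds are large, and we make no claim of practical efficiency.

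Section 2 collects definitions and known results. Section 3 presents AKKT3 and the algorithm. Section 4 contains the main theorems, Section 5 the hardness result, and Section 6 some concluding comments.

## 2. Basic definitions and preliminary results

Vector norms are Euclidean unless indicated, and $\mathbb B(x,r)$ is a closed ball. A *form* is a homogeneous polynomial $G$. We write $\|G\|$ for the maximum of $|G|$ on the unit sphere and $G[\cdot,\dots,\cdot]$ for the associated symmetric multilinear map. Quadratic forms are identified with symmetric operators, so that $H(d)=H[d,d]=\langle Hd,d\rangle$.

Put $c=(h,g)$ and fix $x^*\in\Omega$. Let $\mathcal A^*$ be the set of active inequalities, and set

$$c_*=(h,g_{\mathcal A^*}),\qquad J=c_*'(x^*),\qquad S=\ker J,\qquad Y=\mathbb R^m\times\mathbb R_+^{\mathcal A^*}.$$

The Lagrangian is $L(x,y)=f(x)+\langle y,c_*(x)\rangle$, and $\Lambda=\{y\in Y:\nabla_xL(x^*,y)=0\}$ is the set of multipliers. Primes denote derivatives in $x$, taken at $x^*$ when no point is shown.

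**Definition 2.1** WSOC holds at $x^*$ if $L''(x^*,y)$ is positive semidefinite on $S$ for some $y\in\Lambda$. A pair $(d,z)$ is *critical* if

$$Jd=0,\qquad Jz+c_*''[d,d]=0,\qquad f'z+f''[d,d]=0.$$

The *weak third-order condition* (WTOC) holds at $x^*$ if WSOC holds and, for every critical pair, some $y\in\Lambda$ satisfies

$$\Gamma(y,d,z):=L'''(x^*,y)[d,d,d]+3L''(x^*,y)[d,z]\ge0.$$

If $\Gamma$ does not depend on $y$, changing the sign of $d$ gives $\Gamma=0$. This is the third-order equation of Cartis *et al.* (2019, Section 2).

A sequence $x^k\to x^*$ is an *AKKT2 sequence* if there are $y^k\in Y$, $\rho_k\ge0$ and $\delta_k\to0$ with

$$\nabla_xL(x^k,y^k)\to0,\qquad L''(x^k,y^k)+\rho_kc_*'(x^k)^{\mathrm T}c_*'(x^k)+\delta_k\mathbb I\succeq0.$$

CCP2 means outer semicontinuity at $x^*$ of

$$\mathcal K(x)=\{(c_*'(x)^{\mathrm T}y,W):\ y\in Y,\ W\preceq\langle y,c_*''(x)\rangle\text{ on }\ker c_*'(x)\}.$$

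**Theorem 2.2** (Andreani *et al.*, 2017, Theorems 3.4 and 4.2) Every local minimizer is the limit of an AKKT2 sequence. If CCP2 holds at the feasible limit of such a sequence, then WSOC holds there.

For $E\subset\{1,\dots,p\}$, define

$$\mathcal D_E=\{0\}^m\times\{v\in\mathbb R^p_-:v_E=0\},\qquad\theta_E(x)=\operatorname{dist}(c(x),\mathcal D_E),\qquad\Omega_E=\theta_E^{-1}(0),$$

and write $\theta=\theta_\emptyset$. Consider the estimate

$$\operatorname{dist}(x,\Omega_E)\le\kappa\,\theta_E(x)\quad\text{for some }\kappa\text{ and all }x\text{ near }x^*.\tag{2.1}$$

For $E=\emptyset$ this is the *local error bound* (EB). It follows from MFCQ and from the usual constant rank qualifications (Andreani *et al.*, 2012). For $E=\mathcal A^*$ we call it the *active error bound* (AEB).

We use the Lyapunov–Schmidt reduction. Let $J^+$ be the pseudoinverse of $J$. By the implicit function theorem, the solutions of $J^+c_*(x)=0$ near $x^*$ are parametrized by a $C^4$ map $\Psi$, defined near $0\in S$, with $\Psi(u)-x^*-u\in S^\perp$. The second and third derivatives of $t\mapsto\Psi(td)$ at zero are

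$$z_2(d)=-J^+c_*''[d,d],\qquad z_3(d)=-J^+\big(c_*'''[d,d,d]+3c_*''[d,z_2(d)]\big).\tag{2.2}$$

For a function $\varphi$, the corresponding derivatives of $\varphi\circ\Psi$ are its *reduced forms*

$$\varphi^{(2)}(d)=\varphi''[d,d]+\varphi'z_2(d),\qquad\varphi^{(3)}(d)=\varphi'''[d,d,d]+3\varphi''[d,z_2(d)]+\varphi'z_3(d).\tag{2.3}$$

For $y\in\Lambda$, let $H_y$ and $T_y$ be the reduced forms of $L(\cdot,y)$. Thus $H_y$ is the restriction of $L''(x^*,y)$ to $S$. If $(d,z)$ is critical and $e$ is the projection of $z$ onto $S$, then $z=z_2(d)+e$, and for $y\in\Lambda$

$$c_*^{(2)}(d)=0,\qquad f^{(2)}(d)=0,\qquad\Gamma(y,d,z)=T_y(d)+3H_y[d,e].\tag{2.4}$$

Two classical results will be needed.

**Lemma 2.3** (Yuan, 1990) For quadratic forms $H,Q$ on a nonzero space and a compact interval $I$,

$$\min_{\|d\|=1}\max_{\alpha\in I}(H+\alpha Q)(d)=\max_{\alpha\in I}\lambda_{\min}(H+\alpha Q)=:\omega.$$

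Consequently, if $d_0$ and $\alpha_0$ attain the outer extrema, then $H+\alpha_0Q-\omega\mathbb I$ is positive semidefinite and annihilates $d_0$.

**Lemma 2.4** (Łojasiewicz inequality; Bochnak *et al.*, 1998, Corollary 2.6.7) Let $\phi_1,\phi_2$ be continuous semialgebraic functions on a compact semialgebraic set, with $\phi_2=0$ wherever $\phi_1=0$. Then $|\phi_2|\le\gamma|\phi_1|^\vartheta$ for some $\gamma>0$ and $\vartheta\in(0,1]$.

## 3. A sequential third-order optimality condition

Fix an integer $K\ge2$ and let $\mathbb G=\{i/K:i\in\mathbb Z,\ |i|\le K^2\}$. We first define three lists of directions. Whenever a basis is not specified uniquely, any admissible choice may be made.

Let $V$ be a Euclidean space with an orthonormal basis. A vector is *$k$-sparse* if it has at most $k$ nonzero coordinates. The list $\Sigma(V)$ is obtained by normalizing the nonzero 12-sparse vectors with integer coordinates in $[-K,K]$. Every 12-sparse unit vector is within $4/K$ of $\Sigma(V)$.

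A *lower eigenspace* of a quadratic form is the span of an initial segment of an orthonormal eigenbasis, ordered by increasing eigenvalue. For quadratic forms $H,Q$, the list $\mathcal Q(H,Q)$ is the union of the sets $\Sigma(Z)$, where $\alpha\in\mathbb G$, $Z$ is a lower eigenspace of $H+\alpha Q$, and the basis of $Z$ diagonalizes $Q|_Z$.

For a unit vector $\nu$, let $\pi_\nu$ be the orthogonal projection onto $\nu^\perp$. Every cubic form $A$ can be written as

$$A=\langle\nu,\cdot\rangle A_\nu+A\circ\pi_\nu$$

with $A_\nu$ quadratic. For cubic forms $A,B$ on $V$, the list $\mathcal C(A,B)$ contains $\Sigma(V)$. For each $v\in\Sigma(V)$ with $\nabla B(v)\ne0$, setting $\nu=\nabla B(v)/\|\nabla B(v)\|$, it also contains

$$\Sigma(\nu^\perp)\quad\text{and}\quad\Sigma(\operatorname{span}\{\nu,d\})\ \text{ for all }d\in\mathcal Q(A_\nu,B_\nu)\cup\mathcal Q(-A_\nu,B_\nu).$$

All three lists are invariant under $d\mapsto-d$.

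**Algorithm 1** (Trial points $\mathcal T_K(x)$) For $R=1,\dots,K$, perform the following steps.

1. Put $\mathcal A=\{j:g_j(x)\ge-1/(2R)\}$. Obtain $\tilde J$ from the Jacobian of $(h,g_{\mathcal A})$ at $x$ by setting to zero the singular values below $1/(2R)$. Compute reduced forms on $\ker\tilde J$ by (2.2)–(2.3), with $x,(h,g_{\mathcal A}),\tilde J$ in place of $x^*,c_*,J$.
2. Let $\tilde H,\tilde T$ be the reduced forms of $f$. Let $(\tilde Q,\tilde B)$ range over $(0,0)$ and the reduced forms of the components of $(h,g_{\mathcal A})$. Collect the direction $0$, the list $\mathcal Q(\tilde H,\tilde Q)$, and the lists $\mathcal C((\tilde T+\alpha\tilde B)|_Z,\beta\tilde B|_Z)$ for all $\alpha,\beta\in\mathbb G$ and all lower eigenspaces $Z$ of $\tilde H^2+\tilde Q^2$.
3. For each collected $d$, each $t\in\{1,\frac12,\frac13,\dots,\frac1K\}$ and each $E\in\{\emptyset,\mathcal A\}$, put $u=x+td$ and $N=R^{11}$. Let $w_0=u+s$, where $s$ minimizes
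$$f(u)+f'(u)s+N\operatorname{dist}(c(u)+c'(u)s,\mathcal D_E)+N^2\|s\|^2.\tag{3.1}$$
For $i=0,\dots,K-1$, let $w_{i+1}=w_i+s$, where $s$ minimizes
$$\operatorname{dist}(c(w_i)+c'(w_i)s,\mathcal D_E)^2+\theta_E(w_i)^2\|s\|^2,\tag{3.2}$$
taking $s=0$ if $\theta_E(w_i)=0$. Include $w_K$ in $\mathcal T_K(x)$ if $\theta(w_K)\le2^{-K}$.

Subproblem (3.1) is a second-order correction in the spirit of Fletcher (1982), and (3.2) is the Levenberg–Marquardt step of Yamashita & Fukushima (2001). The number of derivative evaluations, arithmetic operations, eigenvalue decompositions and convex subproblems is bounded by a fixed polynomial in $n,m,p,K$. We regard each of these operations as exact.

**Definition 3.1** A point $x^*\in\Omega$ satisfies *AKKT3* if there are an AKKT2 sequence $x^k\to x^*$, a radius $r>0$, integers $K_k\to\infty$ and numbers $\varepsilon_k\to0$ such that

$$f(w)\ge f(x^k)-\varepsilon_k\quad\text{for all }w\in\mathcal T_{K_k}(x^k)\cap\mathbb B(x^k,r).\tag{3.3}$$

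### 3.1 *AKKT3 is a necessary optimality condition*

**Theorem 3.2** Every local minimizer of (1.1) satisfies AKKT3.

*Proof.* Let $x^*$ minimize $f$ on $\Omega\cap\mathbb B(x^*,2r)$. By Theorem 2.2, there is an AKKT2 sequence in $\mathbb B(x^*,r)$ converging to $x^*$. By compactness,

$$f_k:=\min\{f(w):w\in\mathbb B(x^*,2r),\ \theta(w)\le2^{-k}\}\to f(x^*).$$

Hence (3.3) holds with $K_k=k$ and $\varepsilon_k=|f(x^k)-f_k|$. □

### 3.2 *An algorithm that generates AKKT3 sequences*

We add one test to the safeguarded augmented Lagrangian method analysed in Andreani *et al.* (2017, Section 3.3). At iteration $k$, that method has a penalty parameter $\rho_k>0$, a tolerance $\varepsilon_k>0$ with $\varepsilon_k\to0$, and an estimate $\bar y^k=(\lambda^k,\mu^k)$ in a fixed compact box of $\mathbb R^m\times\mathbb R^p_+$. Put

$$\mathcal L_k(x)=f(x)+\tfrac{\rho_k}{2}\operatorname{dist}(c(x)+\bar y^k/\rho_k,\mathcal D_\emptyset)^2.$$

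Let $\bar\nabla^2\mathcal L_k$ denote its Hessian, where a constraint with $g_j(x)+\mu_j^k/\rho_k=0$ is counted as penalized.

**Algorithm 2** Given $\gamma>1$ and $\tau\in(0,1)$, iteration $k$ is as follows.

1. Apply a descent method to $\mathcal L_k$ until $\|\nabla\mathcal L_k(x)\|\le\varepsilon_k$ and $\bar\nabla^2\mathcal L_k(x)\succeq-\varepsilon_k\mathbb I$.
2. For a fixed integer $K_k>k+|\log_2\rho_k|$, compute $\mathcal T_{K_k}(x)$. If it contains $w$ with $\mathcal L_k(w)<\mathcal L_k(x)-\varepsilon_k$, repeat step 1 from $w$. Otherwise set $x^k=x$.
3. Put $V^k=(h(x^k),\max\{g(x^k),-\mu^k/\rho_k\})$. Keep $\rho_k$ if $k=1$ or $\|V^k\|_\infty\le\tau\|V^{k-1}\|_\infty$, and multiply it by $\gamma$ otherwise. Let $\bar y^{k+1}$ be the projection of $\bar y^k+\rho_kV^k$ onto the box.

Only step 2 is new. As in the original method, we assume that step 1 can be completed; see Andreani *et al.* (2010). If $f$ is bounded below, each iteration has finitely many repetitions, since each one lowers $\mathcal L_k$ by $\varepsilon_k$. A run of Algorithm 2 is also a run of the original method, so the known guarantees for that method remain valid.

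**Theorem 3.3** Every feasible limit point of Algorithm 2 satisfies AKKT3.

*Proof.* A subsequence converging to a feasible point is an AKKT2 sequence (Andreani *et al.*, 2017, Section 3.3). Uniformly in $w\in\mathcal T_{K_k}(x^k)$,

$$\mathcal L_k(w)\le f(w)+\frac{\rho_k}2\Big(2^{-K_k}+\frac{\|\bar y^k\|}{\rho_k}\Big)^2=f(w)+\frac{\|\bar y^k\|^2}{2\rho_k}+o(1).$$

Either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $V^k\to0$. In both cases,

$$\mathcal L_k(x^k)=f(x^k)+\frac{\rho_k}2\Big\|V^k+\frac{\bar y^k}{\rho_k}\Big\|^2\ge f(x^k)+\frac{\|\bar y^k\|^2}{2\rho_k}-o(1).$$

Step 2 now gives (3.3), with a tolerance tending to zero. □

## 4. Third-order global convergence under weak constraint qualifications

Our assumption on the constraints says that, up to order three, the reduced constraints are multiples of one of them.

**Definition 4.1** The point $x^*$ is *principal* if there is a pair $(Q,B)$, equal to $(0,0)$ or to the reduced forms of a component of $c_*$, such that every component $c_i$ of $c_*$ satisfies

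$$c_i^{(2)}=a_iQ,\qquad c_i^{(3)}=a_iB+\ell_iQ\tag{4.1}$$

for some $a_i\in\mathbb R$ and some linear form $\ell_i$ on $S$. It is *flat* if one can take $(Q,B)=(0,0)$.

**Proposition 4.2**

(a) CCP2 implies AEB, and AEB implies that $x^*$ is flat.

(b) If $\operatorname{rank}c_*'(x)\le\operatorname{rank}J+1$ near $x^*$, then $x^*$ is principal.

*Proof.* (a) Assume CCP2, and suppose that the rank of $c_*'$ is not constant near $x^*$. Then, along some $x^k\to x^*$, the spaces $\ker c_*'(x^k)$ converge to a proper subspace of $S$. Choose a unit vector $a\in S$ orthogonal to this subspace, and let $a^k$ be its projection onto $(\ker c_*'(x^k))^\perp$. Then $a^k\to a$ and $(0,a^k(a^k)^{\mathrm T})\in\mathcal K(x^k)$. By CCP2, there is $\eta\in Y$ with $J^{\mathrm T}\eta=0$ and $P:=\langle\eta,c_*''\rangle\succeq aa^{\mathrm T}$ on $S$.

Put $x_t=x^*+ta$ for small $t>0$. Unit vectors of $\ker c_*'(x_t)$ are within a constant times $t$ of $S$, and $c_*''$ is locally Lipschitz. Hence $\langle\eta/t,c_*''(x_t)\rangle\succeq-\gamma\mathbb I$ on this kernel, for some fixed $\gamma$. Since $c_*'(x_t)^{\mathrm T}\eta/t\to Pa$, CCP2 gives $(Pa,-\gamma\mathbb I)\in\mathcal K(x^*)$. Thus $Pa\in S^\perp$, which contradicts $P(a)\ge1$. The rank is therefore constant, and AEB follows from the constant rank theorem.

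Now assume AEB and put $\psi=c_*\circ\Psi$, so that $\psi'(0)=0$. For small $u$, a point of $\Omega_{\mathcal A^*}$ nearest to $\Psi(u)$ has the form $\Psi(\bar u)$, with $\bar u$ small and $\psi(\bar u)=0$. Then

$$\|u-\bar u\|\le\|\Psi(u)-\Psi(\bar u)\|\le\kappa\|\psi(u)-\psi(\bar u)\|\le\tfrac12\|u-\bar u\|.$$

So $\psi$ vanishes near $0$, and $x^*$ is flat.

(b) The image of $\psi'(u)$ lies in $\ker J^+$, whereas $J^+c_*'(\Psi(u))$ is injective on $S^\perp$ for small $u$. Hence $\operatorname{rank}\psi'(u)\le1$. The gradients of any two linear combinations of components of $\psi$ are therefore parallel, and so are the gradients of their leading Taylor forms.

If nonzero forms $G_1,G_2$ of degrees $k_1,k_2$ have parallel gradients, Euler's identity gives $k_1G_1\nabla G_2=k_2G_2\nabla G_1$. Thus $G_2^{k_1}$ is a constant multiple of $G_1^{k_2}$, and the forms are proportional when $k_1=k_2$.

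If all $c_i^{(2)}$ vanish, the $c_i^{(3)}$ are therefore proportional, and (4.1) holds. Otherwise, let $(Q,B)$ come from a component with $Q\ne0$. Then $c_i^{(2)}=a_iQ$, and $(c_i^{(3)}-a_iB)^2$ is a constant multiple of $Q^3$. By unique factorization, $Q$ divides $c_i^{(3)}-a_iB$. □

To state quantitative results, we gather all condition numbers in one parameter. Let $x^*$ be principal and $E\in\{\emptyset,\mathcal A^*\}$. An integer $M\ge n+m+p+10$ is a *size bound* if the following hold, with $U=\mathbb B(x^*,1/M)$.

* **M1.** The derivatives of $f$ and $c$ of orders one to four have norm at most $M$ on $U$.
* **M2.** We have $g_j(x^*)\le-1/M$ for $j\notin\mathcal A^*$. Every matrix made of linearly independent rows of $J$ has least singular value at least $1/M$.
* **M3.** Estimate (2.1) holds on $U$ with $\kappa=M$.
* **M4.** In (4.1), $|a_i|\le M$ and $\|\ell_i\|\le M$.

If (2.1) holds for $E$, every sufficiently large $M$ is a size bound.

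From here to the end of the proof of Theorem 4.8, $O(s)$ denotes a quantity of norm at most $M^Cs$, where $C$ is an **absolute** constant. "Sufficiently small" means at most $M^{-C}$ for such a constant. An exponent may depend on exponents fixed earlier, but never on the problem.

### 4.1 *Finding directions*

In this subsection, $V$ has dimension at most $M$ and the given forms have norm at most $M$. The lists do not depend on $M$, so the lemmas may also be applied with a fixed power of $M$ in its place.

**Lemma 4.3** Let $G$ be a form of degree $k\le9$ on $V$.

(a) There is a $k$-sparse unit vector $d$ with $\|G\|=O(|G(d)|)$.

(b) Let $k=4$, let $Q$ be a diagonal quadratic form, and let $\|d_1\|=1$. There is an 8-sparse unit vector $d$ with $Q(d)=Q(d_1)$ and $G(d_1)=O(|G(d)|)$.

*Proof.* Part (a) follows by applying to basis vectors the polarization identity

$$k!\,G[v_1,\dots,v_k]=\sum_{I\subset\{1,\dots,k\}}(-1)^{k-|I|}G\Big(\sum_{i\in I}v_i\Big).\tag{4.2}$$

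For (b), let $P(s)$ be the mean of $G(\pm\sqrt{s_1},\pm\sqrt{s_2},\dots)^2$ over all choices of signs. This is a quartic form in $s$. As a function of the signs, $G$ is a combination of at most $M^4$ orthonormal characters. By Cauchy–Schwarz, $G(d_1)^2\le M^4P(s^1)$, where $s^1$ lists the squared coordinates of $d_1$.

The point $s^1$ belongs to the polytope

$$\Big\{s\ge0:\ \sum s_i=1,\ \sum Q_{ii}s_i=Q(d_1)\Big\},$$

whose vertices are 2-sparse. By multilinearity, $P(s^1)\le P[v_1,\dots,v_4]$ for some vertices $v_i$. By (4.2), $P(s^1)=O(P(s))$ for a mean $s$ of at most four vertices. Choose the signs in $d=(\pm\sqrt{s_i})_i$ so that $G(d)^2\ge P(s)$. □

**Lemma 4.4** Let $H,Q$ be quadratic forms and $G$ a quartic form. Let $|\alpha_0|\le M$, $\omega\in\mathbb R$ and $\|d_0\|=1$, and let $\epsilon\ge1/K$ be sufficiently small. Suppose that $H_0=H+\alpha_0Q-\omega\mathbb I$ satisfies $H_0\succeq-\epsilon\mathbb I$ and $\|H_0d_0\|\le\epsilon$. Then some $d\in\mathcal Q(H,Q)$ satisfies

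$$H(d)=H(d_0)+O(\sqrt\epsilon),\qquad Q(d)=Q(d_0)+O(\sqrt\epsilon),\qquad G(d_0)=O(|G(d)|+\sqrt\epsilon).$$

*Proof.* Take $\alpha\in\mathbb G$ within $1/K$ of $\alpha_0$, and put $H_1=H+\alpha Q-\omega\mathbb I$. Let $Z$ be spanned by the eigenvectors of $H_1$ with eigenvalue at most $\sqrt\epsilon$. Since $H_1d_0=O(\epsilon)$, the normalized projection $d_1$ of $d_0$ onto $Z$ equals $d_0+O(\sqrt\epsilon)$.

Apply Lemma 4.3(b) on $Z$ and round the result to $d\in\Sigma(Z)$. This gives the last two estimates. The first follows because $H_1(d)$ and $H_1(d_0)$ are both $O(\sqrt\epsilon)$. □

The next lemma finds a direction on which the cubic forms $A+B$ and $A-B$ are both negative. The proof shows that if no sparse vector works, then $A$ and $B$ nearly share a linear factor, and the problem becomes quadratic.

**Lemma 4.5** There is an absolute constant $C_0$ with the following property. Let $A,B$ be cubic forms with $A(d_0)+|B(d_0)|\le-1/M$ for a unit vector $d_0$, and let $K\ge M^{C_0}$. Then some $d\in\mathcal C(A,B)$ satisfies $A(d)+|B(d)|\le-M^{-C_0}$.

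*Proof.* Put $\epsilon=M^{-C_0}$ and suppose that the conclusion fails. Since the forms are odd and the list is symmetric,

$$|A|\le|B|+\epsilon\quad\text{on }\mathcal C(A,B).\tag{4.3}$$

In particular, $|A|\le|B|+O(\epsilon)$ on all 12-sparse unit vectors. Call a quantity *negligible* if it is $O(\epsilon^\vartheta)$ for an absolute $\vartheta>0$. None of the implied exponents below depends on $C_0$.

*Step 1: $B$ nearly factors on subspaces of bounded dimension.* By Lemma 4.3(a), there is a 3-sparse unit vector $a$ with $1/A(a)=O(1)$. Then $1/B(a)=O(1)$, and $\beta=A(a)/B(a)$ satisfies $|\beta|\le1+O(\epsilon)$. The form $F=A-\beta B$ has $F(a)=0$ and $|F(d_0)|\ge1/(2M)$.

Let $\operatorname{Res}(u)$ be the resultant of $B(u+ta)$ and $F(u+ta)$ as polynomials in $t$, with formal degrees 3 and 2. It is a form of degree 9, and

$$\operatorname{Res}(u)=B(a)^2\prod_{i=1}^3F(u+t_ia),$$

where the roots $t_i$ of $B(u+ta)$ are $O(\|u\|)$. One root, say $t_1$, is real. If $u$ is a 9-sparse unit vector, then $u+t_1a$ is 12-sparse, so $F(u+t_1a)=A(u+t_1a)=O(\epsilon)$. Lemma 4.3(a) gives $\|\operatorname{Res}\|=O(\epsilon)$.

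Consider arbitrary cubic forms $\hat B,\hat F$ of norm at most one on $\mathbb R^j$, $j\le11$, with $\hat F(e_1)=0$. Define their resultant in the same way, using $e_1$ for $a$. Suppose that it vanishes identically, while $\hat B(e_1)\ne0$ and $\hat F\ne0$. Then the two forms have a common factor of degree one or two in the first variable, over the field of real rational functions of the other variables. By Gauss's lemma, $\hat B$ lies in the set $\mathcal R$ of products of a real linear form and a real quadratic form. Lemma 2.4 therefore gives absolute constants $\gamma,\vartheta$ such that

$$|\hat B(e_1)|\,\|\hat F\|\operatorname{dist}(\hat B,\mathcal R)\le\gamma\|\operatorname{Res}\|^\vartheta.$$

Put $\epsilon_1=\epsilon^\vartheta$. After scaling, we conclude that on every subspace of dimension at most 11 containing $a$ and $d_0$,

$$B=\ell q+O(\epsilon_1),\tag{4.4}$$

with $\ell$ linear of norm one and $q=O(1)$ quadratic. Evaluation at $a$ shows that $1/\ell(a)=O(1)$.

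*Step 2: $B$ nearly vanishes on a listed hyperplane.* Let $W=\nabla B(a)^\perp$. The projections of the decomposition $V=W\oplus\mathbb Ra$ are $O(1)$, and

$$B(u+ta)=B(a)\big(t^3+q_2(u)t+q_3(u)\big),\qquad u\in W,$$

where $q_i=O(1)$ is a form of degree $i$. For a linear form $\lambda$, put $r_\lambda=\lambda^3+q_2\lambda+q_3$. Also put $\Delta=4q_2^3+27q_3^2$. By Lemma 4.3(a), there are $b_1,b_2\in W$, each the projection along $a$ of a 6-sparse unit vector, with

$$\|\Delta\|=O(|\Delta(b_1)|),\qquad\|q_2\|=O(|q_2(b_2)|).$$

We define at most seven linear forms on $W$, called *candidates*. One is the zero form. The others are

$$\lambda_{b,t}=-\frac{tq_2'(b)+q_3'(b)}{3t^2+q_2(b)},$$

where $b\in\{b_1,b_2\}$ and $t$ is a simple real root of $t^3+q_2(b)t+q_3(b)$. The graph $\{u+\lambda(u)a:u\in W\}$ of a candidate is $\nabla B(v)^\perp$, where $v=a$ or $v=b+ta$, respectively. In both cases $v$ is 9-sparse.

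For each candidate, choose a unit vector of $W$ that maximizes $|r_\lambda|$. Let $W'$ be spanned by these vectors and $b_1,b_2$. Then $\dim W'\le9$, and the form $r_\lambda$ of each candidate has the same norm on $W'$ as on $W$. Apply (4.4) on $W'+\operatorname{span}\{a,d_0\}$ and put $\lambda=-\ell/\ell(a)$. On $W'$ we have $\lambda=O(1)$ and $r_\lambda=O(\epsilon_1)$.

We use the following observation twice. Let $\sigma>0$ be sufficiently small and $b\in\{b_1,b_2\}$, and suppose that

$$r_\lambda=O(\sigma^3)\text{ on }W',\qquad|3\lambda(b)^2+q_2(b)|\ge\sigma.\tag{4.5}$$

Then the cubic at $b$ has a real root $t=\lambda(b)+O(\sigma^2)$ with $|3t^2+q_2(b)|\ge\sigma/2$. Differentiating $r_\lambda$ at $b$ gives

$$(3t^2+q_2(b))\lambda+tq_2'(b)+q_3'(b)=O(\sigma^2)\quad\text{on }W'.$$

Hence $\lambda_{b,t}=\lambda+O(\sigma)$ on $W'$, and so $r_{\lambda_{b,t}}=O(\sigma)$ on all of $W$.

First try $b=b_1$ and $\sigma=\epsilon_1^{1/3}$. Suppose that (4.5) fails. Substituting $q_3=r_\lambda-\lambda^3-q_2\lambda$ gives

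$$\Delta=(3\lambda^2+q_2)^2(3\lambda^2+4q_2)+O(\epsilon_1)\quad\text{on }W'.$$

Evaluation at $b_1$ yields $\|\Delta\|=O(\epsilon_1^{2/3})$. In bounded dimension and degree, the norm of a product of forms is at least an absolute multiple of the product of their norms. Thus $3\lambda^2+q_2$ or $3\lambda^2+4q_2$ is $O(\epsilon_2)$ on $W'$, where $\epsilon_2=\epsilon_1^{2/9}$. In the first case, replace $\lambda$ by $-2\lambda$, noting that $r_{-2\lambda}=r_\lambda-3\lambda(3\lambda^2+q_2)$. In either case we now have

$$r_\lambda=O(\epsilon_2),\qquad3\lambda^2+4q_2=O(\epsilon_2)\quad\text{on }W'.$$

Next try $b=b_2$ and $\sigma=\epsilon_2^{1/3}$. If (4.5) fails again, subtraction gives $q_2(b_2)=O(\sigma)$, so $\|q_2\|=O(\sigma)$. Then $\lambda=O(\sqrt\sigma)$ and $q_3=O(\sigma)$ on $W'$. So the zero candidate has $r_0=O(\sigma)$ on $W$.

In every case, $B$ is negligible on $\nabla B(v)^\perp$ for a 9-sparse vector $v=O(1)$ with $1/\|\nabla B(v)\|=O(\epsilon^{-1/3})$. Normalizing $v$ and rounding it to $\Sigma(V)$ changes the unit normal by $O(\epsilon^{2/3})$. Thus $B\circ\pi_\nu$ is negligible for one of the vectors $\nu$ used in $\mathcal C(A,B)$.

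*Step 3: reduction to quadratic forms.* By (4.3) on $\Sigma(\nu^\perp)$ and Lemma 4.3(a), $A\circ\pi_\nu$ is negligible too. Hence $|A_\nu(d_0)|-|B_\nu(d_0)|\ge1/(2M)$. Apply Lemma 2.3 with $I=[-1,1]$, and then Lemma 4.4, to $(\pm A_\nu,B_\nu)$, choosing the sign so that $\pm A_\nu(d_0)<0$. We obtain $d\in\mathcal Q(\pm A_\nu,B_\nu)$ with $|A_\nu(d)|-|B_\nu(d)|\ge1/(3M)$.

Let $s$ be a sufficiently small fixed power of $1/M$, independent of $C_0$. Normalizing one of $d\pm s\nu$ gives a unit vector $d'$ with

$$|\langle\nu,d'\rangle|\ge s/2,\qquad|A_\nu(d')|-|B_\nu(d')|\ge1/(4M).$$

At the nearest point of $\Sigma(\operatorname{span}\{\nu,d\})$, the value of $|A|-|B|$ is at least $s/(8M)$ minus a negligible quantity. For large $C_0$, this contradicts (4.3). □

### 4.2 *From directions to trial points*

Here $M$ is a size bound for $E$. If $\Lambda\ne\emptyset$, then

$$\Lambda_0=\{y\in\Lambda:\|y\|_\infty\le M^2\}$$

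is nonempty. Indeed, by M1 and M2 it contains any multiplier supported on linearly independent gradients.

**Lemma 4.6** Suppose that $\Lambda\ne\emptyset$. For sufficiently small $u\in S$, there is $v\in\Omega_E\cap U$ with $v=x^*+u+O(\|u\|^2)$ and

$$f(v)\le f(x^*)+\max_{y\in\Lambda_0}\Big(\tfrac12H_y(u)+\tfrac16T_y(u)\Big)+O\big(\|u\|\,\|c_*^{(2)}(u)\|+\|u\|^4\big).$$

*Proof.* Put $\zeta=x^*+u+\frac12z_2(u)+\frac16z_3(u)$ and $b=c_*(\zeta)$. The inactive constraints remain negative at all points considered. For $y\in\Lambda_0$, Taylor's formula gives

$$b=\tfrac12c_*^{(2)}(u)+\tfrac16c_*^{(3)}(u)+O(\|u\|^4),$$

$$L(\zeta,y)=f(x^*)+\tfrac12H_y(u)+\tfrac16T_y(u)+O(\|u\|^4).$$

If $E=\mathcal A^*$, then $x^*$ is flat, so $b=O(\|u\|^4)$. A point of $\Omega_E$ nearest to $\zeta$ then has the required properties.

Let $E=\emptyset$, and let $\chi(b)=\max\{\langle y,b\rangle:y\in Y,\ \|y\|_\infty\le1\}$ be the $\ell_1$ constraint violation. By linear programming duality,

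$$\min_\xi\ \big(f'\xi+M^2\chi(b+J\xi)\big)=\max_{y\in\Lambda_0}\langle y,b\rangle.$$

The minimized function is constant along $S$. On $S^\perp$, it is affine on each cell cut out by the equations $(b+J\xi)_i=0$, and these cells are pointed polyhedra. The minimum is therefore attained at a vertex $\xi$, and $\|\xi\|\le M\|b\|$ by M2. It follows that

$$f(\zeta+\xi)+M^2\theta(\zeta+\xi)\le\max_{y\in\Lambda_0}L(\zeta,y)+O(\|u\|\|b\|).$$

A feasible point $v$ nearest to $\zeta+\xi$ lies within $M\theta(\zeta+\xi)=O(\|u\|^2)$ of it. By M1, $f(v)$ is at most the left-hand side. □

**Lemma 4.7** In step 3 of Algorithm 1, take $R=M$ and the given $E$, and suppose that $\|u-x^*\|\le1/N$. Then $w_K\in\mathcal T_K(x)\cap U$, and

$$f(w_K)\le f(v)+2N^2\|v-u\|^2\quad\text{for all }v\in\Omega_E\cap U.$$

*Proof.* Without its last term, (3.1) is $2NM$-Lipschitz in $s$. Comparison with $s=0$ gives $\|w_0-u\|\le2M/N$. Hence $\|w_0-x^*\|\le3M^{-10}$ and $\theta_E(w_0)\le M^{-8}$. The same part of (3.1) differs from $(f+N\theta_E)(u+s)$ by at most $N^2\|s\|^2$ when $u+s\in U$. Comparison with $s=v-u$ gives

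$$f(w_0)+N\theta_E(w_0)\le f(v)+2N^2\|v-u\|^2.\tag{4.6}$$

Suppose that $w_i\in\mathbb B(x^*,1/(2M))$ and $0<\theta_i:=\theta_E(w_i)\le M^{-8}$. By M1 and M3, the step to a nearest point of $\Omega_E$ gives (3.2) a value of at most $M^6\theta_i^4$. Therefore

$$\|w_{i+1}-w_i\|\le M^3\theta_i,\qquad\theta_{i+1}\le M^3\theta_i^2+\tfrac12M^7\theta_i^2\le\tfrac12\theta_i.$$

By induction, the iterates stay in that ball, their total displacement is at most $2M^3\theta_0$, and $\theta(w_K)\le2^{-K}$. Along the way, $f$ increases by at most $2M^4\theta_0\le N\theta_0$. Now use (4.6). □

### 4.3 *Strength of the AKKT3 condition*

**Theorem 4.8** There is an absolute constant $C$ with the following property. Let $x^*\in\Omega$ be principal, with size bound $M$ for some $E\in\{\emptyset,\mathcal A^*\}$. Suppose that one of the following holds.

(i) $E=\emptyset$, and $\|\nabla_xL(x^*,y)\|\ge1/M$ for all $y\in Y$.

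(ii) $\Lambda\ne\emptyset$, $S\ne\{0\}$, and $\lambda_{\min}(H_y)\le-1/M$ for all $y\in\Lambda$.

(iii) WSOC holds with a multiplier of norm at most $M$. Moreover, some critical pair $(d_0,z)$ with $\|d_0\|=1$ and $\|z\|\le M$ has $\Gamma(y,d_0,z)\le-1/M$ for all $y\in\Lambda$.

Then, whenever $\|x-x^*\|\le M^{-C}$ and $K\ge M^C$, there is $w\in\mathcal T_K(x)\cap U$ with

$$f(w)\le f(x)-M^{-C}.$$

*Proof.* Put $\epsilon=M^{-C}$; we choose $C$ last. Since $f(x)\ge f(x^*)-M\epsilon$, it suffices to obtain a decrease from $f(x^*)$ by a fixed power of $1/M$. Every step length $t$ below is such a power.

Take $R=M$ in Algorithm 1. By M1 and M2, $\mathcal A=\mathcal A^*$, and $\tilde J=J+O(\epsilon)$ has the same rank as $J$. For matrices of equal rank,

$$\|\tilde J^+-J^+\|\le2\|\tilde J^+\|\,\|J^+\|\,\|\tilde J-J\|$$

(Wedin, 1973), so $\tilde J^+=J^++O(\epsilon)$. The orthogonal projections onto the two kernels therefore differ by $O(\epsilon)$. Hence there is an isometry from $\ker\tilde J$ to $S$ that moves unit vectors by $O(\epsilon)$, and we use it to identify the two spaces. The computed reduced forms then differ from those at $x^*$ by $O(\epsilon)$.

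*Case (i).* Projecting $-\nabla f(x^*)$ onto the linearized cone gives a unit vector $e$ in that cone with $f'e\le-1/M$. By M3, there is a feasible point $v=x^*+te+O(t^2)$. Lemma 4.7 with $u=x$ gives $f(w)\le f(x^*)-t/M+O(t^2)$ when $\epsilon\le t$. This suffices for sufficiently small $t$.

For the other cases, put $H=f^{(2)}$ and $T=f^{(3)}$. By (4.1),

$$H_y=H+\alpha(y)Q,\qquad T_y=T+\alpha(y)B+\Big(\sum y_i\ell_i\Big)Q,\qquad\alpha(y)=\sum y_ia_i.$$

The set $I=\alpha(\Lambda_0)$ is a compact interval with endpoints $O(1)$. Let $d$ be a collected unit direction, let $e\in S$ be $O(1)$, let $t$ be sufficiently small, and let $\epsilon\le t^4$. Apply Lemma 4.6 to $td+\frac12t^2e$. The resulting point $v$ is within $O(t^2)$ of the point $u$ of Algorithm 1. Lemma 4.7 thus gives $w\in\mathcal T_K(x)\cap U$ with

$$\begin{aligned}f(w)\le f(x^*)&+\max_{\alpha\in I}\Big\{\tfrac{t^2}2(H+\alpha Q)(d)+\tfrac{t^3}6\big((T+\alpha B)(d)+3(H+\alpha Q)[d,e]\big)\Big\}\\&+O(t^3|Q(d)|+t^4).\end{aligned}\tag{4.7}$$

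*Case (ii).* In Lemma 2.3 we have $\omega\le-1/M$. Lemma 4.4, applied to the computed forms, gives a collected $d$ with

$$\max_{\alpha\in I}(H+\alpha Q)(d)\le-1/M+O(\sqrt\epsilon).$$

With $e=0$, (4.7) yields $f(w)\le f(x^*)-t^2/(2M)+O(t^3)$, which suffices.

*Case (iii).* There is $\alpha_0\in I$ with $H_0:=H+\alpha_0Q\succeq0$. By (2.4), $H(d_0)=Q(d_0)=0$, and so $H_0d_0=0$. Let $e_0$ be the projection of $z$ onto $S$. The hypothesis gives

$$(T+\alpha B)(d_0)+3(\alpha-\alpha_0)Q[d_0,e_0]\le-1/M\quad\text{for all }\alpha\in I.\tag{4.8}$$

We distinguish two possibilities, using a step length $t_1$ that is fixed in the first.

*Suppose that $\|Qd_0\|\le t_1^4$.* Then $Hd_0=O(t_1^4)$. Take $\epsilon\le t_1^4$, and let $Z$ be spanned by the eigenvectors of $\tilde H^2+\tilde Q^2$ with eigenvalue at most $t_1^4$. On the unit sphere of $Z$, both $H$ and $Q$ are $O(t_1^2)$. The normalized projection $d_1$ of $d_0$ onto $Z$ equals $d_0+O(t_1^2)$, so (4.8) gives

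$$\max_{\alpha\in I}(T+\alpha B)(d_1)\le-1/M+O(t_1^2).$$

Choose $\alpha,\beta\in\mathbb G$ within $1/K$ of the midpoint and the half-length of $I$. Apply Lemma 4.5 to $(\tilde T+\alpha\tilde B)|_Z$ and $\beta\tilde B|_Z$. It gives a collected $d\in Z$ with

$$\max_{\alpha\in I}(T+\alpha B)(d)\le-M^{-C_1}+O(\epsilon),$$

where $C_1$ does not depend on $t_1$. With $e=0$, (4.7) becomes

$$f(w)\le f(x^*)-\tfrac16M^{-C_1}t_1^3+O(t_1^4).$$

Fix $t_1$ so small that this is a decrease by a fixed power of $1/M$.

*Suppose that $\|Qd_0\|>t_1^4$.* Since $t_1$ is now fixed, $1/\|Qd_0\|=O(1)$. Put

$$\nu=Qd_0/\|Qd_0\|,\qquad T_0=T+\alpha_0B,\qquad G(u)=T_0(u)\,Q[u,\nu].$$

By (4.8) with $\alpha=\alpha_0$, we have $1/G(d_0)=O(1)$. Lemma 4.4 with $\omega=0$ gives a collected $d$ such that $H(d)$ and $Q(d)$ are $O(\sqrt\epsilon)$ and $1/G(d)=O(1)$. Hence $1/T_0(d)$ and $1/Q[d,\nu]$ are $O(1)$. By the symmetry of the list, we may assume that $T_0(d)<0$. Since $H_0\succeq0$ and $H_0(d)=O(\sqrt\epsilon)$, we also have $H_0d=O(\epsilon^{1/4})$.

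Set $e=-B(d)\nu/(3Q[d,\nu])$, which is $O(1)$. Then $B(d)+3Q[d,e]=0$, so for every $\alpha$

$$(T+\alpha B)(d)+3(H+\alpha Q)[d,e]=T_0(d)+3H_0[d,e]=T_0(d)+O(\epsilon^{1/4}).$$

For a new step length $t$ and $\epsilon\le t^4$, (4.7) gives

$$f(w)\le f(x^*)-\tfrac16|T_0(d)|t^3+O(t^4).$$

Choose $t$ sufficiently small, and finally choose $C$ large enough for all cases. □

We can now prove the main result.

**Theorem 4.9** Let $x^*\in\Omega$ satisfy AKKT3.

(a) Suppose that CCP2 holds, or that AEB holds and $\Lambda\ne\emptyset$. Then $\Lambda\ne\emptyset$, every $y\in\Lambda$ satisfies WSOC, and $\Gamma(y,d,z)=0$ for every $y\in\Lambda$ and every critical pair $(d,z)$.

(b) Suppose that EB holds and that $x^*$ is principal, as is the case when the rank of the active gradients increases by at most one near $x^*$. Then WSOC and WTOC hold at $x^*$.

*Proof.* Under CCP2, Theorem 2.2 gives $\Lambda\ne\emptyset$ and Proposition 4.2 gives AEB. In (a), therefore, $x^*$ is flat, and $H_y$ and $T_y$ do not depend on $y$. By (2.4) and the comment after Definition 2.1, it is enough to prove WTOC in both parts. Take $E=\mathcal A^*$ in (a) and $E=\emptyset$ in (b).

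Suppose that WTOC fails. We show that one of (i)–(iii) holds for all large $M$.

If $\Lambda=\emptyset$, we are in part (b), and (i) holds because $J^{\mathrm T}Y$ is closed.

Suppose that $\Lambda\ne\emptyset$ and WSOC fails. For (ii), it suffices that $\sup_{y\in\Lambda}\lambda_{\min}(H_y)$ be attained. This is clear in (a). In (b), write $\Lambda$ as a polytope plus the cone $\{\eta\in Y:J^{\mathrm T}\eta=0\}$. For $d\in S$, EB provides feasible points $x_t=x^*+td+O(t^2)$. Expanding $\langle\eta,c_*(x_t)\rangle\le0$ gives $\langle\eta,c_*''[d,d]\rangle\le0$ for every $\eta$ in the cone. So the supremum is attained on the polytope.

If WSOC holds, then some critical pair has $\Gamma(\cdot,d,z)<0$ on $\Lambda$. An affine function bounded above on a polyhedron attains its supremum. After scaling the pair, we obtain (iii).

Fix a size bound $M\ge2/r$ for which one of (i)–(iii) holds. For all large $k$, Theorem 4.8 gives $w\in\mathcal T_{K_k}(x^k)\cap\mathbb B(x^k,r)$ with $f(w)\le f(x^k)-M^{-C}$. This contradicts (3.3). □

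Theorems 3.2 and 3.3 now give the following.

**Corollary 4.10** Let $x^*$ be a local minimizer of (1.1), or a feasible limit point of Algorithm 2. Under the assumptions of either part of Theorem 4.9, the conclusions of that part hold at $x^*$.

**Remark 4.11** A purely asymptotic statement could also be obtained with trial points that fill a neighbourhood densely, at a cost exponential in $n$. Theorem 4.8 is what distinguishes AKKT3 from such a search: the work and the inverse of the required accuracy are both polynomial in $M$.

**Example 4.12** (The gain at order two) Let $f=x_2-\frac32x_1^2$, $g_1=-x_2$ and $g_2=x_1^2-x_2$. These constraints come from Andreani *et al.* (2017, Example 4.7). At the origin, MFCQ holds and the rank increases by one. WSOC fails, since $H_y(e_1)=-3+2y_2\le-1$ on $\Lambda$.

At $x_\rho=(\sqrt{3/(4\rho)},-1/(8\rho))$, the penalty function $f+\frac\rho2\theta^2$ has gradient $(-\frac54x_1,0)$ and Hessian

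$$\begin{pmatrix}7/4&-2\rho x_1\\-2\rho x_1&2\rho\end{pmatrix},$$

whose determinant is $\rho/2>0$. As $\rho\to\infty$, these points form an AKKT2 sequence. They also pass step 1 of Algorithm 2 with zero multiplier estimates and vanishing tolerances. By Theorem 4.9(b), the origin does not satisfy AKKT3.

**Example 4.13** (The gain at order three) Let $f=x_1^3+x_2(1+x_1)$ and $h=x_2$, so that CCP2 holds. Minimizing the penalty function over $x_2$ leaves $x_1^3-(1+x_1)^2/(2\rho)$. This has a strict local minimizer at the positive root of $3\rho x_1^2=1+x_1$. The origin is thus a limit of strict local minimizers of the penalty functions. However, $\Gamma(-1,-e_1,0)=-6$, so it does not satisfy AKKT3.

**Example 4.14** (In part (b), the multiplier must depend on the direction) Minimize $x_3$ subject to

$$x_1(x_1^2+2x_2^2)\le x_3,\qquad-x_1(2x_1^2+x_2^2)\le x_3.$$

The origin is a global minimizer, MFCQ holds, and the rank increases by one. No convex combination of the two cubic forms vanishes identically. Hence no single multiplier gives $\Gamma\ge0$ on all critical pairs.

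## 5. Constraints whose rank increases by two

Consider, at the origin, the problem

$$\text{minimize } s\quad\text{subject to }P_i(u)\le s,\quad i=1,2,3,\tag{5.1}$$

where the $P_i$ are cubic forms. MFCQ holds, and so does EB with $\kappa=1$. The set $\Lambda$ is the unit simplex, and every multiplier satisfies WSOC. The rank is one at the origin and at most three nearby. WTOC says that $\max_iP_i\ge0$ everywhere.

**Proposition 5.1** It is NP-hard to decide whether WTOC fails for (5.1) with rational coefficients. Moreover, suppose that M1–M3 and condition (iii) of Theorem 4.8 hold. Unless $\mathrm P=\mathrm{NP}$, there is no constant $C$ for which an algorithm, running in time polynomial in $M$ and the input length, always finds $w$ with $f(w)\le-M^{-C}$ and $\theta(w)\le2^{-M^C}$.

*Proof.* We use a cubic form due to Nesterov (2003). Given a graph with clique number $\omega$, let $v$ have a coordinate $v_i$ for each vertex and $v_{ij}$ for each edge. Put $P(v)=\sum v_iv_jv_{ij}$, summing over the edges. By Motzkin & Straus (1965), the maximum over the unit simplex of the edge sum $\sum\xi_i\xi_j$ is $\frac12(1-1/\omega)$. Together with Cauchy–Schwarz, this gives

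$$\|P\|=m_\omega,\qquad m_k:=\sqrt{\tfrac2{27}(1-1/k)}.$$

Given $k$, compute a rational $\beta\in[m_k,\frac12(m_k+m_{k+1})]$. For $u=(u_0,v)$, set

$$P_1=-u_0^3,\qquad P_2=u_0(\|v\|^2-u_0^2),\qquad P_3=\beta u_0^3-P(v).$$

All three are negative exactly when $u_0>0$, $\|v\|<u_0$ and $P(v)>\beta u_0^3$. If $\omega\le k$, this is impossible. Then WTOC holds and $f+\theta\ge0$ everywhere.

If $\omega>k$, let $\bar v$ be a unit maximizer of $P$ and put $\sigma=(m_{k+1}-\beta)/4$. Then $\sigma\ge1/(108k(k+1))$, and all three forms are at most $-\sigma$ at $(1,(1-\sigma)\bar v)$. So M1–M3 and (iii) hold, with $z=0$, for an integer $M$ given by a fixed polynomial in the size of the graph. A point $w$ as in the statement has $f(w)+\theta(w)<0$. Running the algorithm for its allotted time and checking its output would therefore decide whether $\omega>k$. □

## 6. Final remarks

For $C^4$ data, CCP2 supports third-order global convergence once the stopping test includes the trial points of Algorithm 1. Under a local error bound, the same test covers a rank increase of one, where CCP2 may fail and the multiplier set may be unbounded. Hardness appears both at a rank increase of two (Proposition 5.1) and at order four (Anandkumar & Ge, 2016).

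We have not shown that the assumptions of Theorem 4.9 are the weakest ones under which AKKT3 implies WTOC, nor have we analysed the bit complexity of Algorithm 1. It would also be useful to find much shorter lists of directions with the property of Lemma 4.5.
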